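# Role of the Kernel Function in the Exact Complexity of Interior Point Algorithms for the Semidefinite Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Kernel functions for primal-dual interior point methods are usually compared through upper bounds on the number of iterations. We determine the order of that number. Let $\psi$ be a fixed kernel satisfying the usual conditions, and let $\rho$ be the inverse of $-\psi'/2$ on $(0,1]$. With update parameter $\theta$, threshold $\tau$ and the best damped step size, the generic algorithm for the monotone semidefinite linear complementarity problem needs*
$$\Theta\Big(\frac{\sqrt n}{\rho(\sqrt\tau+\theta\sqrt n)}\,\log\frac n\epsilon\Big)$$
*iterations in the worst case. The upper bound improves the published bounds for kernels with an exponential barrier or with linear growth. The lower bound is attained, for all kernels at once, by one explicit problem. For large updates it also holds under exact line search. In particular, no fixed kernel gives these large-update methods the complexity of small-update methods. For damped steps this remains true in linear optimization.*

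## 1 Introduction

Write $S^n$ for the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\mathrm{Tr}(XY)$. Given a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem (SDLCP) asks for
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad X\bullet Y=0. \tag{1}$$
We assume that $L$ is monotone, that is, $X\bullet L(X)\ge0$ for all $X$. Interior point methods for this problem go back to Kojima, Shindoh and Hara [9].

Small-update methods need $O(\sqrt n\log\frac n\epsilon)$ iterations, whereas the classical bound for large-update methods is $O(n\log\frac n\epsilon)$. Peng, Roos and Terlaky [13] narrowed this gap by replacing the logarithmic barrier. Bai, El Ghami and Roos [4] gave a scheme that produces an upper bound for every eligible kernel function. Many kernels and problem classes have since been treated in this way [8, 10, 16]. Our starting point is the paper of Abdessemed, Benacer and Boudiaf [1], who obtain $O(\sqrt n\log^2 n\log\frac n\epsilon)$ for (1) with
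$$\psi(t)=\tfrac12\big(2t^2+t^{-2}-5\big)+e^{1/t-1}. \tag{2}$$

Upper bounds cannot show that one kernel is better than another, nor that the gap is unavoidable. The closest lower bounds that we know are the following. Todd and Ye [15] proved a bound of order $n^{1/3}$ for long-step methods. Redundant Klee–Minty cubes give nearly $\sqrt n$ for methods that stay close to the central path [7, 12]. Powell [14] showed that a discretized circle forces Karmarkar's algorithm to take on the order of $n$ steps. Log-barrier methods are also known not to be strongly polynomial [3]. None of these results distinguishes between kernels.

We prove matching upper and lower bounds for each kernel (Theorems 2 and 3). For large updates they have three consequences.

1. A new explicit step size improves several published bounds. For (2), the factor $\sqrt n\log^2n$ becomes $\sqrt n\log n$, and this is sharp. For the linear-growth kernels of [16] with bounded threshold, $n$ becomes $n^{(q+1)/(2q)}$.
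2. The published factor $n^{(q+1)/(2q)}$ for a barrier of degree $q$ is sharp, even with exact line search (Theorem 4 and Corollary 1).
3. Fixed kernels come arbitrarily close to $\sqrt n$, but none reaches it. The obstruction is already present in linear optimization (Theorem 5).

Our upper bound treats the positive and negative parts of the right-hand side separately. This idea is due to Ai and Zhang [2] (see [11] for the semidefinite case), who reach $O(\sqrt n\log\frac n\epsilon)$ by changing the direction. Here the direction is unchanged and the splitting appears only in the analysis. Our hard problems use a curved boundary as in [14], repeated constraints as in [7], and folding as in [5].

Section 2 describes the algorithm and Section 3 the kernels. Section 4 proves the bounds, Section 5 applies them, and Section 6 concludes.

We write $\|\cdot\|$ for the Frobenius norm. Eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and singular values $s_1\ge\dots\ge s_n$ are in decreasing order. We put $x_+=\max\{x,0\}$ for a real number $x$, and a superscript $+$ marks a quantity after a step. The relation $f\asymp g$ means $f=\Theta(g)$.

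**Theorem 1** (Bhatia and Kittaneh [6]). *If $M,N\succeq0$, then $s_j(M^{1/2}N^{1/2})\le\lambda_j\big(\frac{M+N}2\big)$ for every $j$.*

**Definition 1.** A *kernel function* is a $C^3$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$, which tends to $+\infty$ at $0$ and at $\infty$. For $V\succ0$, the matrix $\psi'(V)$ is defined spectrally, and
$$\Psi(V)=\sum_i\psi(\lambda_i(V)),\qquad \delta=\delta(V)=\tfrac12\|\psi'(V)\|.$$
Throughout, $\psi$ does not depend on $n$.

## 2 Presentation of Problem

A pair $(X,Y)$ is *strictly feasible* if $Y=L(X)+Q$ and $X,Y\succ0$. It is *central* if also $XY=\mu I$. Let $P\succ0$ be the Nesterov–Todd scaling, defined by $PYP=X$, and let $D=P^{1/2}$. Put
$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DYD}{\sqrt\mu},\qquad D_X=\frac{D^{-1}\Delta XD^{-1}}{\sqrt\mu},\qquad D_Y=\frac{D\,\Delta Y D}{\sqrt\mu}.$$
The matrices $V^2$ and $XY/\mu$ have the same eigenvalues. The search direction is the unique solution of
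$$D_X+D_Y=-\psi'(V),\qquad \Delta Y=L(\Delta X). \tag{3}$$
Monotonicity gives $D_X\bullet D_Y\ge0$.

In semidefinite optimization (SDO) one minimizes $Y^0\bullet X$ over $X\succeq0$ in an affine space $X^0+\mathcal L$. The second equation of (3) then becomes $\Delta X\in\mathcal L$, $\Delta Y\in\mathcal L^\perp$. Linear optimization (LO) is the diagonal case.

> **Algorithm 1. Generic interior point algorithm.**
>
> *Input:* $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, and a strictly feasible $(X,Y)$ with $\Psi(V)\le\tau$ for $\mu=1$.
>
> While $n\mu\ge\epsilon$, perform an outer iteration:
> 1. Set $\mu:=(1-\theta)\mu$.
> 2. While $\Psi(V)>\tau$, solve (3), choose $\alpha>0$, and set $(X,Y):=(X,Y)+\alpha(\Delta X,\Delta Y)$.

Every step must preserve strict feasibility. We count the total number $K$ of inner iterations. An update of $\mu$ multiplies $V$ by $\beta=(1-\theta)^{-1/2}$.

**Definition 2.** A step size rule is *damped* if there is a constant $\kappa$ such that all its steps satisfy
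$$\alpha\,\delta\le\kappa\,\lambda_n(V). \tag{4}$$
*Exact line search* takes a local or global minimizer of $\Psi$ along the search direction.

The constant $\kappa$ may be large. A damped rule may use full knowledge of the problem, and it need not decrease $\Psi$. Remark 1 shows that our lower bound also covers every rule that guarantees feasibility from $V$ alone.

## 3 Properties of Kernel Functions

We use the following conditions.

- (K1) $t\psi''(t)+\psi'(t)>0$ for $t<1$.
- (K2) $\psi'''(t)<0$ for $t>0$.
- (K3) $t\psi''(t)-\psi'(t)>0$ for $t>1$.
- (K4) $\psi''(t)=O(\psi'(t)^2)$ as $t\to0$.

The first three are standard [4], [1, Lemma 1]. The last follows from the standard condition $2\psi''^2-\psi'\psi'''>0$ on $(0,1)$, which says that $\psi''/\psi'^2$ increases there.

**Standing assumption.** Fix a kernel satisfying (K1) and constants $\bar\theta<1$, $\bar\tau\ge1$. We assume $n\ge2$, $\theta\le\bar\theta$, $\epsilon\le1$, and one of the following.

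- (A1) $\tau\le\bar\tau$.
- (A2) $\tau\le\bar\tau n$, and (K2) and (K3) hold.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\psi,\bar\theta,\bar\tau,\kappa$, and on $\theta$ when $\theta$ is said to be fixed. The same applies to the threshold implicit in "large $n$". Put
$$T=\log\frac n\epsilon,\qquad \sigma=\sqrt\tau+\theta\sqrt n,\qquad g(t)=-t\psi'(t).$$
Then $1\le\sigma\le C\sqrt n$ and $\theta/2\le\beta-1\le C\theta$. The number $J$ of outer iterations satisfies $\theta J\asymp T$.

Let $\rho:[0,\infty)\to(0,1]$ be the inverse of $-\psi'/2$ on $(0,1]$. Let $\varrho$ be the inverse of $\psi$ on $[1,\infty)$.

**Lemma 1.** *The function $g$ is decreasing, and $\rho(s)\to0$ as $s\to\infty$. For $k\ge1$,*
$$\rho(s)/k\le\rho(ks)\le\rho(s).$$
*In particular, $s\rho(s)\ge\rho(1)$ for $s\ge1$.*

*Proof.* We have $-g'=t\psi''+\psi'$. This is positive for $t<1$ by (K1), and trivially so for $t\ge1$. The function $\rho$ decreases to $0$ because $\psi'$ is finite on $(0,1]$. Hence $2s\rho(s)=g(\rho(s))$ increases with $s$. ∎

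Since $\lambda_n(V)\ge\rho(\delta)$, condition (K1) shows that the usual default step $1/\psi''(\rho(2\delta))$ is at most $\lambda_n(V)/(4\delta)$. It is therefore damped.

**Lemma 2.** *There is a constant $\nu\ge1$ such that*
$$(t-1)/\nu\le\psi'(t)\le\nu(t-1)\qquad\text{for }1\le t\le\beta\varrho(\tau). \tag{5}$$
*Moreover, $\Psi(V)>1$ implies $\delta\ge c$.*

*Proof.* Under (A1) the interval is bounded, and (5) follows from $\psi''>0$. Under (A2), condition (K2) gives the upper bound, and (K3) gives $\psi'(t)\ge t\psi'(2)/2$ for $t\ge2$.

If $\delta$ is small enough, all eigenvalues lie in $[1/2,2]$. There $\psi\le C\psi'^2$, so $\Psi\le C\delta^2$. ∎

## 4 Complexity Analysis

### 4.1 An estimation of the step size

Write $v_i$ for the eigenvalues of $V$, and put $u_i=v_i-\frac\alpha2\psi'(v_i)$. The next lemma reduces a semidefinite step to a scalar one.

**Lemma 3.** *After a strictly feasible step, the eigenvalues of $V^+$ can be labelled so that*
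$$(v_i^+)^2=u_i^2-e_i,\qquad e_i\ge0,\qquad \sum_ie_i\le\alpha^2\delta^2.$$
*The step is strictly feasible whenever $\alpha\delta<\min_iu_i$.*

*Proof.* Let $U=V-\frac\alpha2\psi'(V)$ and $E=\frac\alpha2(D_X-D_Y)$. Then $V+\alpha D_X=U+E$ and $V+\alpha D_Y=U-E$. Since $D_X\bullet D_Y\ge0$, we have $\|E\|\le\alpha\delta$. This proves the last assertion.

The eigenvalues of $V^+$ are the singular values of $(U+E)^{1/2}(U-E)^{1/2}$. Theorem 1 gives $\lambda_j(V^+)\le\lambda_j(U)$ for every $j$. Finally, $\|V^+\|^2=(U+E)\bullet(U-E)=\|U\|^2-\|E\|^2$. ∎

Let $\lambda=\min\{1,\lambda_n(V)\}$. We propose the damped step
$$\alpha^*=\min\Big\{\frac{\lambda}{4\delta},\ \frac2{\max_{[3/4,5/4]}\psi''}\Big\}. \tag{6}$$
We do not require it to decrease $\Psi$. We follow instead two quantities that do not involve the kernel:
$$A=\Big(\sum_i(v_i-1)_+^2\Big)^{1/2},\qquad B=\sum_i\Big(\log\frac1{v_i}\Big)_+.$$
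Let $\delta_g$ and $\delta_b$ be the Euclidean norms of $(\psi'(v_i))_{v_i>1}$ and $(\psi'(v_i))_{v_i<1}$. Thus $\delta_g^2+\delta_b^2=4\delta^2$. Call a step a *growth step* if $\delta_g\ge\delta_b$, and a *barrier step* otherwise.

**Lemma 4.** *Suppose $\Psi(V)>1$ and $\lambda_1(V)\le\beta\varrho(\tau)$. The step (6) is strictly feasible and increases neither $A$ nor $\max\{1,\lambda_1(V)\}$. Moreover:*

*(a) a growth step gives $A^+\le A-c\,\rho(\nu A)$ and $B^+\le B+1/16$;*

*(b) a barrier step gives $B^+\le B-c$.*

*Proof.* Put $\eta=\alpha\delta/\lambda$. By Lemma 2, $c\le\eta\le1/4$.

Each $u_i$ lies between $v_i$ and $1$. If $|v_i-1|\ge1/4$, this follows from $|u_i-v_i|\le\alpha\delta\le1/4$. Otherwise it follows from the second term of (6). Hence $u_i\ge\lambda>\alpha\delta$. By Lemma 3 the step is strictly feasible, and $v_i^+\le u_i\le\max\{1,v_i\}$.

By (5), $0\le u_i-1\le(1-\frac\alpha{2\nu})(v_i-1)$ when $v_i>1$, and $\delta_g\le\nu A$. Therefore
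$$A^+\le A-\frac{\alpha A}{2\nu}\le A-\frac{\alpha\delta_g}{2\nu^2}. \tag{7}$$
For $v_i<1$ put $x_i=\alpha|\psi'(v_i)|/(2v_i)\le1/4$, so that $u_i=v_i(1+x_i)$. Since $\sum e_i/u_i^2\le\eta^2$,
$$B^+\le B-\sum_{v_i<1}\log(1+x_i)-\frac12\sum_i\log\Big(1-\frac{e_i}{u_i^2}\Big)\le B-\frac45\sum_{v_i<1}x_i+\eta^2. \tag{8}$$

In a growth step, $\alpha\delta_g\ge\sqrt2\,\eta\lambda$. Also $|\psi'(\lambda)|\le\delta_b\le\delta_g\le\nu A$, so $\lambda\ge\rho(\nu A)$. Now (7) and (8) give (a).

In a barrier step, $\lambda=\lambda_n(V)<1$, and Lemma 1 gives $g(v_i)\le g(\lambda)\le\lambda\delta_b$. Hence
$$\sum_{v_i<1}x_i=\frac\alpha2\sum_{v_i<1}\frac{\psi'(v_i)^2}{g(v_i)}\ge\frac{\alpha\delta_b}{2\lambda}\ge\frac\eta{\sqrt2}.$$
By (8), $B^+\le B-0.3\,\eta$. ∎

### 4.2 Iteration bound

**Theorem 2.** *For every monotone SDLCP, and for every SDO or LO problem, Algorithm 1 with the step (6) satisfies*
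$$K\le C\Big(\frac{\sqrt n}{\rho(\sigma)}\log\frac n\epsilon+B^0\Big).$$
*Here $B^0$ is the initial value of $B$, which is zero for a central start.*

*Proof.* By Lemma 4 and induction, $\lambda_1(V)\le\beta\varrho(\tau)$ throughout. Before each update $\Psi\le\tau$, so (5) gives $A\le\sqrt{2\nu\tau}$. The update raises $A$ by at most $(\beta-1)(A+\sqrt n)\le C\theta\sqrt n$. Consequently $A\le C\sigma$ throughout.

By Lemmas 1 and 4, each growth step lowers $A$ by at least $c\rho(\sigma)$, and no step raises it. The number $K_g$ of growth steps thus satisfies
$$c\rho(\sigma)K_g\le\sqrt{2\nu\tau}+CJ\theta\sqrt n\le C\sqrt n\,T.$$
Updates do not raise $B$, and $B\ge0$. Hence there are at most $C(B^0+K_g)$ barrier steps. ∎

### 4.3 A problem that is hard for every kernel

Let $m=n-2$ and $b=\sqrt{m/2}$. Define
$$F=\begin{pmatrix}0&b\\b&0\end{pmatrix}\oplus I_m,\quad F'=\begin{pmatrix}0&-b\\-b&0\end{pmatrix}\oplus I_m,\quad G=\begin{pmatrix}0&0\\0&1\end{pmatrix}\oplus0,\quad G'=\begin{pmatrix}1&0\\0&0\end{pmatrix}\oplus0.$$
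These matrices are mutually orthogonal, and $\|F\|^2=\|F'\|^2=2m$. Put
$$L(X)=\frac{(F\bullet X)F'-(F'\bullet X)F}{2m}+(G\bullet X)G'-(G'\bullet X)G,\qquad Q=I-L(I). \tag{9}$$
The map $L$ is skew-adjoint, hence monotone. It satisfies $L(F)=F'$ and $L(G)=G'$. We start at the central pair $X=Y=I$.

**Lemma 5.** *On problem (9), every iterate has $V=vI_2\oplus zI_m$ for some $v,z>0$. Put*
$$y=b(z-1),\qquad p=b\,\psi'(z),\qquad h=\alpha p/2.$$
*Then $2\delta^2=p^2+\psi'(v)^2$, and a step gives*
$$y^+=y-h,\qquad (v^+)^2=v^2+\alpha g(v)-h^2. \tag{10}$$

*Proof.* Suppose $X=I+\xi F+\zeta G$ and $Y=I+\xi F'+\zeta G'$, as is true initially. Let a subscript $1$ denote the leading $2\times2$ block. Then $Y_1$ is the adjugate of $X_1$, and $d=\det X_1=1+\zeta-b^2\xi^2$. It follows that
$$P=d^{-1/2}X_1\oplus I_m,\qquad v=\sqrt{d/\mu},\qquad z=(1+\xi)/\sqrt\mu.$$

Try $\Delta X=\dot\xi F+\dot\zeta G$ and $\Delta Y=\dot\xi F'+\dot\zeta G'$. Since $\det D_1=1$, the block $(D_Y)_1$ is the adjugate of $(D_X)_1$. Their sum is therefore
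$$\mathrm{Tr}\big((D_X)_1\big)I_2=(\mu d)^{-1/2}(Y_1\bullet\Delta X_1)I_2.$$
Thus (3) reduces to
$$2\dot\xi=-\sqrt\mu\,\psi'(z),\qquad \dot\zeta-2b^2\xi\dot\xi=\mu g(v).$$
These equations have a solution, which is the search direction by uniqueness. Finally, $d^+=d+\alpha\mu g(v)-\alpha^2b^2\dot\xi^2$, and (10) follows. ∎

The same iterates arise for the SDO problem with $\mathcal L=\operatorname{span}\{F,G\}$, because $F',G'\in\mathcal L^\perp$. Hence Theorems 3 and 4 also hold for SDO.

By (10), progress $h$ costs $h^2$ in $v^2$, and only the term $\alpha g(v)$ can repay it. We will also use the following consequence of (10):
$$v^+\le v-\tfrac\alpha2\psi'(v). \tag{11}$$

### 4.4 Lower bound for damped steps

In this subsection $r=\rho(\sigma)$.

**Lemma 6.** *Apply a damped rule to (9), with $n$ large. Then $1/2\le z\le C$ and $v\le C$ throughout. Fix $0<c_1\le1$. Every step that starts with $|y|\ge c_1\sigma$ or with $v\le r/c_1$ satisfies*
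$$h^2\le2\big(v^2-(v^+)^2\big)+Cr^2, \tag{12}$$
*where $C$ may depend on $c_1$.*

*Proof.* By (4) and (11), $|h|\le\kappa\min\{v,z\}$ and $v^+\le(1+\kappa)v$. For large $n$, a step therefore moves $z$ in the direction of $1$ by at most $z/2$. Updates increase $z$, and before each update $\psi(z)\le\tau/m\le C$. Hence $1/2\le z\le C$.

Under (A1), $v\le C$ after each update, and a step gives $v^+\le\max\{v,1+\kappa\}$. Under (A2), consider $v/z$, which updates leave unchanged. If $v\le\max\{1,z\}$, then $v^+/z^+\le C$. Otherwise (K3) gives $\psi'(v)/v\ge\psi'(z)/z$, and (11) gives $v^+/v\le z^+/z$. So $v\le C$ under either assumption.

The bounds on $z$ imply
$$|p|\asymp|y|,\qquad m\psi(z)\asymp y^2. \tag{13}$$
If $v\le r/c_1$, then $|h|$ and $v^+$ are at most $Cr$, and (12) holds. Otherwise $g(v)\le g(r)=2\sigma r$ and $\alpha=2|h|/|p|\le C|h|/\sigma$. Then $\alpha g(v)\le Cr|h|\le h^2/2+Cr^2$, and (12) follows from (10). ∎

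**Theorem 3.** *For large $n$, Algorithm 1 with any damped rule satisfies, on problem (9),*
$$K\ge c\,\frac{\sqrt n}{\rho(\sigma)}\log\frac n\epsilon.$$

*Proof.* The Cauchy–Schwarz inequality shows that, for any $k$ numbers $h$,
$$\sum|h|\ge x\quad\text{and}\quad\sum h^2\le C(w+kr^2)\qquad\Longrightarrow\qquad k\ge c\min\{x^2/w,\ x/r\}. \tag{14}$$
By (13), there is $C_0\ge1$ such that $\Psi\le\tau$ implies $|y|\le C_0\sqrt\tau$. Each update raises $y$ by $b(\beta-1)z\ge\theta\sqrt n/8$.

*Case 1: $\theta\sqrt n\ge32C_0\sqrt\tau$.* Here $\sigma\asymp\theta\sqrt n$. Each inner loop starts with $y\ge3\theta\sqrt n/32$ and ends with $y\le\theta\sqrt n/32$. Consider its $k$ steps up to the first time the latter inequality holds.

These steps satisfy $\sum|h|\ge c\sigma$, and (12) gives $\sum h^2\le C(1+kr^2)$. By (14) and $\sigma r\ge\rho(1)$, we get $k\ge c\sigma/r$. Multiplying by $J\ge cT/\theta$ proves the claim.

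*Case 2: $\theta\sqrt n<32C_0\sqrt\tau$.* Here $\sigma\asymp\sqrt\tau$. Every step starts with $\Psi>\tau$, so one of the following holds.

- $m\psi(z)>\tau/2$. Then $|y|\ge c\sigma$.
- $\psi(v)>\tau/4$ and $v<1$. Convexity gives $|\psi'(v)|\ge\psi(v)\ge c\sigma$, so $v\le Cr$.
- $\psi(v)>\tau/4$ and $v\ge1$. Since $v\le C$, both $\tau$ and $\sigma$ are bounded, and again $v\le Cr$.

Thus (12) holds at every step. Each update raises $v^2$ by at most $C\theta$. Summing over the whole run gives
$$\sum h^2\le C(T+Kr^2),\qquad \sum|h|\ge J\theta\sqrt n/8-C_0\sqrt\tau\ge cT\sqrt n.$$
The last inequality holds because $T\ge\log n$ is large. By (14), $K\ge cT\min\{n,\sqrt n/r\}$. Finally, $\sqrt n\,r\ge c\sigma r\ge c$. ∎

**Remark 1.** Suppose a rule computes $\alpha$ from $V$ alone and is strictly feasible for every monotone problem. Then it is damped along the run on (9).

To see this, let $f$ be a unit eigenvector of $V$ for $\lambda_n$, and let $0<s<\delta$. The matrices $D_X=-\frac12\psi'(V)-sff^T$ and $D_Y=-\frac12\psi'(V)+sff^T$ have $D_X\bullet D_Y>0$. They solve (3) at $X=Y=V$, $\mu=1$, for the monotone map $Z\mapsto(D_Y\bullet Z)D_Y/(D_X\bullet D_Y)$. Feasibility for all such $s$ requires $\alpha\delta\le\lambda_n+\frac\alpha2|\psi'(\lambda_n)|$. On (9) every eigenvalue is repeated, so $|\psi'(\lambda_n)|\le\sqrt2\,\delta$. This gives (4) with $\kappa=2+\sqrt2$.

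### 4.5 Lower bound for exact line search

Exact line search need not be damped, so it requires a separate argument.

**Theorem 4.** *Assume also (K2) and (K4), and fix $\theta$. There is $c_0>0$ such that, for $\tau\le c_0n$ and large $n$, every inner loop of Algorithm 1 with exact line search on (9) takes at least $c\sqrt n/\rho(\sqrt n)$ steps. Hence*
$$K\ge c\,\frac{\sqrt n}{\rho(\sqrt n)}\log\frac n\epsilon.$$

*Proof.* Put $r=\rho(\sqrt n)$. For small $c_0$, the inequality $\Psi\le\tau$ forces $\beta^{-1/4}<z<\beta^{1/4}$. Index the iterates of one inner loop by $k=0,1,\dots$, and let $k^*$ be the first index with $z_k<\beta^{1/2}$. Then
$$p_k\asymp\sqrt n\quad(k<k^*),\qquad \sum_{k<k^*}h_k\ge c\sqrt n. \tag{15}$$
All indices below are smaller than $k^*$.

*Step 1: each step follows a circle.* Put
$$M_k=-\psi'(v_k)/p_k,\qquad \gamma_k=v_kM_k=g(v_k)/p_k,\qquad R_k^2=v_k^2+\gamma_k^2.$$
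Equation (10) says $(h-\gamma_k)^2+(v^+)^2=R_k^2$. In particular, $h_k\le2R_k$.

The derivative of $\Psi$ with respect to $h$ is $-2p^++2\psi'(v^+)(\gamma_k-h)/v^+$. It vanishes at the accepted step, so $M_{k+1}(h_k-\gamma_k)=v_{k+1}$. For $k\ge1$ this gives
$$R_{k-1}^2=v_k^2(1+M_k^{-2}),\qquad R_k=|M_k|R_{k-1},\qquad R_{k-1}^{-2}+R_k^{-2}=v_k^{-2}. \tag{16}$$

*Step 2: the first radius.* We have $\psi(v_0/\beta)\le\tau$, so $v_0\le C\sqrt\tau$ by (5). If $v_0\le1$, convexity gives $(1-1/\beta)g(v_0)\le\psi(v_0/\beta)\le\tau$. If $v_0>1$, then $|g(v_0)|\le Cv_0^2$. Hence $|\gamma_0|\le C\tau/\sqrt n$ and $R_0\le C\sqrt\tau$.

*Step 3: large radii decrease.* Call $k$ *long* if $R_k>\Lambda r$, where $\Lambda$ is a large constant. Let $k\ge1$ be long.

Suppose first that $v_k<r$. Then $M_k\ge\Lambda/2$ and $\gamma_k\ge\Lambda r/2$. By (16), $R_{k-1}\le\sqrt2\,r$, so $k-1$ is not long. If $v_{k-1}\le v_k$, then Lemma 1 and (15) would give $R_{k-1}\ge\gamma_{k-1}\ge c\gamma_k$, which is impossible for large $\Lambda$.

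Therefore $v_k<v_{k-1}\le\sqrt2\,r\le1/2$. Comparing the two expressions for $R_{k-1}$ gives $0<M_{k-1}<1/M_k$. By (K4), the function $1/|\psi'|$ is Lipschitz on $(0,1/2]$. For large $\Lambda$ it follows that
$$C(v_{k-1}-v_k)\ge\frac1{p_{k-1}M_{k-1}}-\frac1{p_kM_k}\ge\frac1{\sqrt n}.$$
Thus $v_k^{-2}-v_{k-1}^{-2}\ge\omega$, where $\omega=c/(r^3\sqrt n)$. Now (16) yields
$$R_k^{-2}\ge R_{k-2}^{-2}+\omega. \tag{17}$$
For $k=1$, read $R_{-1}^{-2}=0$; this case uses $R_0\ge v_0$.

Suppose next that $v_k\ge r$. We claim that
$$R_k\le R_{k-1}/2. \tag{18}$$
We prove this by induction, together with the bound $R_j\le\max\{R_0,\Lambda r,\omega^{-1/2}\}$ for all $j$. By (17) and (18), every index preserves that bound.

If $r\le v_k\le1$, then $0\le\gamma_k\le g(r)/p_k\le Cr$, so $|M_k|\le1/2$ for large $\Lambda$. If $v_k>1$, then (K2) and the induction hypothesis give
$$|M_k|\le Cv_k/\sqrt n\le CR_{k-1}/\sqrt n\le C(\sqrt{c_0}+n^{-1/4})\le1/2.$$
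In both cases (16) gives (18).

*Step 4: summation.* By (17) and (18), the radii decrease along the long indices. The $j$-th long index $k\ge1$ with $v_k<r$ has $r<R_k\le(j\omega)^{-1/2}$. There are therefore at most $1/(r^2\omega)$ such indices, and their radii sum to at most $2/(r\omega)\le Cr^2\sqrt n$.

By (18), all other long indices $k\ge1$ form geometrically decreasing runs, each following one of these indices or the index $0$. So the long radii sum to at most $2R_0+Cr^2\sqrt n$. With (15),
$$c\sqrt n\le2\Lambda r\,k^*+C\big(\sqrt{c_0}+r^2\big)\sqrt n.$$
Since $r\to0$ and $c_0$ is small, $k^*\ge c\sqrt n/r$. ∎

**Corollary 1.** *Suppose (K1)–(K3) hold and $\psi''(t)\asymp t^{-q-1}$ on $(0,1]$, where $q\ge1$. Fix $\theta$ and let $\tau\le c_0n$. With global exact line search, the worst-case number of iterations is $\Theta\big(n^{(q+1)/(2q)}\log\frac n\epsilon\big)$.*

*Proof.* Here $\rho(s)\asymp s^{-1/q}$ for $s\ge c$, and (K4) holds. Theorem 4 gives the lower bound.

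The upper bound is known [4, 10, 13]; we recall the argument. Take $\alpha=1/\psi''(\rho(\delta)/2)$. Then $2\alpha\delta\le\rho(\delta)/4$ by (K1) and Lemma 1. By Lemma 3, $v_i^+$ is the geometric mean of $u_i\pm\sqrt{e_i}$. The function $s\mapsto\psi(e^s)$ is convex, so Taylor's formula and (K2) give
$$\Psi^+\le\Psi-2\alpha\delta^2+\alpha^2\delta^2\psi''(\rho(\delta)/2)=\Psi-\alpha\delta^2.$$
By (K2) and (K3), $\psi\le C\psi'^2$, so $\delta^2\ge c\Psi$. Thus each exact line search lowers $\Psi$ by at least $c\Psi^{(q-1)/(2q)}$, and lowers $\Psi^{(q+1)/(2q)}$ by at least $c$. After an update, $\Psi\le Cn$. ∎

### 4.6 Lower bound for linear optimization

The $2\times2$ block in (9) can be replaced by logarithmically many linear inequalities.

**Theorem 5.** *Assume (A1) and fix $\theta$. There is $c_0>0$ with the following property. For large even $n$ and $T\le c_0\sqrt n$, there is an LO problem with $n$ variables and a central start, depending only on $n$ and $\epsilon$, on which every damped rule has*
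$$K\ge c\,\frac{\sqrt n}{\rho(\sqrt n/T)}\,T.$$

*Proof.* *Step 1: the problem.* Let $N=\lceil6T\rceil\le\sqrt n$, $m=n/2-N$ and $\ell_j=n(2/3)^j$. For $a=(a_0,\dots,a_N)$ put
$$p_0=a_N,\qquad p_j=a_{j-1}-\ell_j\quad(1\le j\le N),\qquad w_j=a_j^2-p_j^2.$$
Let $x(a)\in\mathbb R^n$ consist of $m$ copies of each of $(a_0\pm p_0)/\sqrt m$, followed by the numbers $a_j\pm p_j$ for $j\ge1$. Define $s(a)$ in the same way with the signs exchanged.

The linear part of $a\mapsto p$ is a cyclic shift. Hence the direction spaces of $x(\cdot)$ and $s(\cdot)$ are orthogonal. Let $\mathcal L$ be the first of them.

The pair $(x(a),s(a))$ is positive exactly when $a_j>|p_j|$ for all $j$. Its scaled eigenvalues are then $z=\sqrt{w_0/(m\mu)}$, repeated $2m$ times, and $v_j=\sqrt{w_j/\mu}$ for $j\ge1$, each repeated twice. From $a_j\le|p_j|+\sqrt{w_j}$, induction gives
$$a_j\le\max\{a_0-\ell_1,\ \ell_j\}+\sum_{i=1}^j\sqrt{w_i}\qquad(j\ge1). \tag{19}$$
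Given $a_0\in[0,\ell_1]$, set $a_j=(p_j^2+1)^{1/2}$ successively. By (19), the continuous map $a_0\mapsto(a_N^2+m)^{1/2}$ sends $[0,\ell_1]$ into itself. A fixed point gives our central start with $\mu=1$.

*Step 2: the iteration.* For LO, (3) reads $s_i\Delta x_i+x_i\Delta s_i=\mu g(\sqrt{x_is_i/\mu})$ in each coordinate. It is solved by moving $a$. Indeed, write $h_j=\alpha\Delta a_j/\sqrt\mu$ and $h_{-1}=h_N$. The equations become
$$h_j=\frac{p_j}{a_j}h_{j-1}+f_j,\qquad f_0=\frac{\alpha m\sqrt\mu\,g(z)}{2a_0},\qquad f_j=\frac{\alpha\sqrt\mu\,g(v_j)}{2a_j}\quad(j\ge1). \tag{20}$$
They are solvable because $|p_j|<a_j$. For $j\ge1$ we have $|f_j|\le\frac\alpha2|\psi'(v_j)|$ and
$$(v_j^+)^2=v_j^2+\alpha g(v_j)+h_j^2-h_{j-1}^2. \tag{21}$$

By the arithmetic-geometric mean inequality, (11) holds in every coordinate. With (4) and (A1), it shows that all scaled eigenvalues stay below $C$. Thus $\sum_{j\ge0}\sqrt{w_j}\le C\sqrt{n\mu}<\ell_1$.

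Since $\mu\ge(1-\theta)\epsilon/n$, we also have $\ell_N/\sqrt\mu\le Cn^{-0.9}$. Combining (19) with $a_0\le a_N+\sqrt{w_0}$ now gives $a_0\le C\sqrt{n\mu}$. In particular, $|p_1|\le\ell_1$.

For large $n$, each inner loop starts with $z\ge\beta^{3/4}$ and ends with $z<\beta^{1/2}$. Consider its $k$ steps up to the first time $z<\beta^{1/2}$, and put $H=\alpha\sqrt n$. During these steps $\delta\ge c\sqrt n$, and $|f_0|\ge c_1H$ for a constant $c_1>0$.

By orthogonality, a step changes $\|V\|^2$ by $\alpha\,\mathrm{Tr}\,g(V)\ge-Cn\alpha$. Over the $k$ steps, $\|V\|^2$ falls by at least $cn$. Hence $\sum H\ge c\sqrt n$.

*Step 3: the cost of progress.* For a small constant $\eta>0$, put
$$r=\rho(\eta\sqrt n/N),\qquad r'=(1+\kappa)r,\qquad W=\sum_{j=1}^N\max\{v_j,r'\}^2.$$
Choose $c_0$ after $\eta$, so small that $\eta\sqrt n/N$ exceeds $1$ and every positive value of $\psi'$ that can occur. Lemma 1 gives $r\ge cN/\sqrt n$. Summing over the indices with $v_j\ge r$,
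$$\sum\tfrac\alpha2|\psi'(v_j)|\le\eta H,\qquad \sum\alpha\,g(v_j)_+\le2\eta rH. \tag{22}$$
By (11), the increases of $v_j^2$ at these indices total at most $2\eta rH+\eta^2H^2$. We claim that every step satisfies
$$cH^2\le W-W^++Cr^2. \tag{23}$$

Suppose $\min_jv_j<2r'$. Then (4) gives $H\le Cr$. Any $v_j<r$ remains below $r'$. Hence $W^+\le W+Cr^2$, and (23) holds.

Suppose $\min_jv_j\ge2r'$. Then $|p_j|\le\frac34a_j$ for some $j\ge1$. Otherwise, $|p_j|\le\ell_j$ would imply $0<a_j<2\ell_{j+1}$, and so $|p_{j+1}|\le\ell_{j+1}$. Induction would give $v_N\le\frac43\ell_N/\sqrt\mu<r$, a contradiction.

From (20) and (22) we now obtain
$$|h_N|\le\tfrac34|h_0|+\eta H,\qquad c_1H\le|h_0|+|h_N|.$$
For $\eta\le c_1/16$, these imply $|h_0|\ge c_1H/2$ and $|h_N|\le\frac78|h_0|$. Summing (21) shows that the decreases of the $v_j^2$ total at least $c_1^2H^2/20-2\eta rH$. Since $v_j\ge2r'$, at least three quarters of each decrease is registered in $W$. For small $\eta$, this proves (23).

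Initially $W\le CN$, so $\sum H^2\le C(N+kr^2)$. By (14),
$$k\ge c\min\{n/N,\ \sqrt n/r\}\ge c\sqrt n/r.$$
Finally, $r\le C\rho(\sqrt n/T)$ and $J\ge cT$. ∎

## 5 Examples

**Example 1.** The table applies Theorems 2 and 3 with fixed $\theta$ and a central start. The parameter $q>1$ is fixed, and the common factor $\log\frac n\epsilon$ is omitted. The linear-growth kernel in the fourth row is covered for $\tau=O(1)$, and the others for $\tau=O(n)$.

| Kernel $\psi(t)$ | Order of $\rho(s)$ | Published upper bound | Exact order, best damped step |
|---|---|---|---|
| $\frac{t^2-1}2-\log t$ | $s^{-1}$ | $n$ [4] | $n$ |
| $\frac{t^2-1}2+\frac{t^{1-q}-1}{q-1}$ | $s^{-1/q}$ | $n^{(q+1)/(2q)}$ [4, 13] | $n^{(q+1)/(2q)}$ |
| $\frac{t^2-1}2+\frac6\pi\tan\frac{\pi(1-t)}{4t+2}$ | $s^{-1/2}$ | $n^{3/4}$ [8] | $n^{3/4}$ |
| $t-1+\frac{t^{1-q}-1}{q-1}$ | $s^{-1/q}$ | $n$ [16] | $n^{(q+1)/(2q)}$ |
| $\frac{t^2-1}2+e^{1/t-1}-1$ | $1/\log s$ | $\sqrt n\log^2n$ [4] | $\sqrt n\log n$ |
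| kernel (2) | $1/\log s$ | $\sqrt n\log^2n$ [1] | $\sqrt n\log n$ |

In the first three rows, Corollary 1 gives the same order for exact line search. In the last two rows, Theorem 5 shows that the order is also exact for LO when $\tau=O(1)$ and, for instance, $T\le n^{1/4}$.

**Example 2.** Let $f$ be an entire function with nonnegative Taylor coefficients, $f(0)=0$ and $f(1)=1$. The kernel with $\psi'(t)=t-f(1/t)$ satisfies (K1)–(K3), as one checks term by term. It has $1/\rho(s)\asymp f^{-1}(s)$ for $s\ge1$. Its large-update complexity with the best damped step is therefore
$$\Theta\big(\sqrt n\,f^{-1}(\sqrt n)\log\tfrac n\epsilon\big).$$
Taking $f(x)$ proportional to $e^{e^x}-e$ gives the factor $\sqrt n\log\log n$. This is below the factor $\sqrt n\log n$ obtained in [4, 13] with kernels depending on $n$.

Such functions $f$ can grow arbitrarily fast, so the excess over $\sqrt n$ can grow arbitrarily slowly. It is unbounded for every fixed kernel, because $\rho(s)\to0$.

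**Example 3.** The experiments in [1] use constant step sizes and step sizes of order $1/\log\delta$, with $n\le5$. Take problem (9) with fixed $\theta$ and $\tau$, and $n$ large. The first step starts at $v=z=\beta$. By (10) it is feasible only if $\alpha=O(n^{-1/2})$. Those step sizes therefore leave the cone at the first iteration.

## 6 Conclusion

Under the standing assumption, a kernel affects the order of the worst-case complexity with damped steps only through the number $\rho(\sqrt\tau+\theta\sqrt n)$. The step (6) attains the resulting bound, and problem (9) shows that no damped rule does better. For large updates, exact line search does no better either. The differences between kernels, and the gap between large and small updates, are thus properties of the algorithm itself.

Some cases remain open. Our lower bounds do not cover kernels that vary with $n$, or step rules that are neither damped nor exact line searches. For the kernel (2) under exact line search, the factor lies between $\sqrt n\log n$ and $\sqrt n\log^2n$. For LO with a barrier of degree $q$, our bounds differ by a factor $(\log\frac n\epsilon)^{1/q}$.
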